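# An elementary proof of asymptotic normality for two-step estimation in case-control studies with incident and prevalent cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Odds ratios from a case-control study that enrolls prevalent cases must be corrected for survival between diagnosis and sampling. Mandal, Qin and Pfeiffer estimate the correction from a Cox model and insert it into a three-group logistic likelihood. They derive asymptotic normality from the general theory of two-step semi-parametric estimators. We give a direct proof. It uses no uniform law of large numbers, stochastic equicontinuity, functional differentiation or existing limit theorem for the Cox model. The main point is that the error in linearizing an estimated survival curve is non-negative. Its mean absolute value is therefore at most the bias of the curve, which a short differential inequality controls. The proof allows unbounded covariates, an infinite cumulative hazard at the end of the sampling window, and an estimated endpoint.

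## 1 Introduction

When a disease is rare, a case-control study can be enlarged by enrolling patients who were diagnosed before it began. These prevalent cases over-represent long survivors. An exposure that affects survival is then distributed differently in prevalent and in newly diagnosed (incident) cases, and the analysis has to allow for this.

Maziarz et al [11] did so by adding a survival term to the density ratio model of Qin [14], using a parametric survival distribution. Mandal et al [10] estimated that term from follow-up of the cases under a Cox model [5] and treated it as known in a second step. Their main theorem states that the resulting log-odds ratio estimates are consistent and asymptotically normal, with a sandwich variance.

The proof in [10] rests on four ingredients: assumed uniform convergence of the estimating equations, Theorem 8.1 of Newey and McFadden [12], von Mises expansions following Reid and Crepeau [16], and a rate for the estimated endpoint from Qin et al [15]. Carrying out that route requires checking the linearization and stochastic equicontinuity hypotheses of [12]. The usual tools are uniform expansions of the Breslow estimator [17, 2, 9], which are proved on intervals where the probability of being at risk stays away from zero. Reaching the end of the support takes further work even without covariates [6].

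In this paper we prove the theorem without any of these ingredients. Convexity of $e^{-x}$ reduces the nonlinear part of the first step to a bias calculation at a fixed time and at the true regression parameter. The same bound controls the quadratic error in the second step and the estimated survival curve beyond the last death. One concavity lemma serves both steps. Beyond the law of large numbers and the ordinary central limit theorem, we use only the basic moment identities for counting processes and one moment inequality for independent sums.

The concavity argument follows Andersen and Gill [2] and Hjort and Pollard [7], with the comparison of Hessians in Huang et al [8, Lemma 3.2]. The martingale treatment of the Cox score is from [2], and the use of domination in place of uniform convergence is from [7]. That the mean linearization error of a convex function is a Jensen gap is classical. We are not aware of its earlier use for the Breslow estimator.

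Section 2 gives the model, and Section 3 the estimator and the theorem. Section 4 checks the conditions in examples, and Section 5 discusses the scope of the result. The full proof is in the Supplementary Material after the references.

## 2 Models and likelihood

### 2.1 Background: exponential tilting for three groups

Let $G=0,1,2$ mark controls, incident cases and prevalent cases. We observe independent random samples of sizes $n_0,n_1,n_2$ from these groups, and put $N=n_0+n_1+n_2$ and $\rho_g=n_g/N$. Let $X$ be the covariate vector and $T$ the time from diagnosis to death, with survival function $S(t|x)$. The backward time $A$ is uniform on $[0,\xi]$ and independent of $(X,T)$, and prevalent cases are sampled conditionally on $T>A$.

Under a logistic model for incidence, the covariate densities in the three groups satisfy [11]

$$f_1(x)=f_0(x)e^{\alpha^*+x^T\beta_0},\qquad f_2(x)=f_0(x)e^{\nu^*+x^T\beta_0}\mu(x),\qquad \mu(x)=\int_0^\xi S(t|x)\,dt. \tag{1}$$

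We write $\mathbb P_N$ for the average over all $N$ subjects and usually omit the subject index. For a function $f$ of one subject, $Ef$ refers to the mixture of the groups with weights $\rho_g$, so that $E\,\mathbb P_Nf=Ef$. Put $\alpha_0=\alpha^*+\log(n_1/n_0)$, $\nu_0=\nu^*+\log(n_2/n_0)$ and $\theta_0=(\alpha_0,\nu_0,\beta_0^T)^T$. By (1), the probabilities $p_g=P(G=g|X)$ satisfy

$$p_0:p_1:p_2=1:e^{\alpha_0+X^T\beta_0}:e^{\nu_0+X^T\beta_0}\mu(X). \tag{2}$$

### 2.2 Follow-up information on the cases

Survival follows a Cox model with baseline hazard $\lambda_0$ and cumulative baseline hazard $\Lambda_0$. For a subject with covariate $X$, write

$$r=e^{X^T\gamma_0},\qquad H(t)=r\Lambda_0(t),\qquad S(t)=e^{-H(t)}.$$

If the support of $T$ ends before $\xi$, lowering $\xi$ to that point changes neither $\mu$ nor the law of the data. We may thus take $\Lambda_0(t)<\infty$ for $t<\xi$. We allow $\Lambda_0(\xi)=\infty$.

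Put $A=0$ for incident cases. A case is followed until $Y=\min(T,C)$, where the censoring time $C$ is independent of $T$ given $(G,X,A)$. Let $Z_i(t)=I(A_i<t\le Y_i)$ and $N_i(t)=I(T_i\le t\wedge C_i)$, both zero for controls. The processes $M_i=N_i-\int Z_i\,dH_i$ are orthogonal martingales [1, Chapters II and III].

Let $E_X$ denote expectation given all covariates and group labels. For predictable processes $f_i$,

$$E_X\int f_i\,dN_i=E_X\int f_iZ_i\,dH_i,\qquad E\Big|\sum_i\int f_i\,dM_i\Big|^2=E\sum_i\int|f_i|^2Z_i\,dH_i. \tag{3}$$

The first identity holds for non-negative or integrable $f_i$, and the second whenever its right side is finite. A prevalent case has $P(T\ge t\mid X,T>A)\le\xi S(t)/\mu(X)$, so (2) gives

$$P\{Z(t)=1\mid X\}\le(1+\xi e^{\nu_0-\alpha_0})\,p_1S(t). \tag{4}$$

## 3 Two-step parameter estimation

### 3.1 *Step 1.* Estimate $(\Lambda_0,\gamma)$

The estimate $\hat\gamma$ maximizes the log partial likelihood

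$$\sum_i\int_0^\infty\Big\{X_i^T\gamma-\log\sum_jZ_j(t)e^{X_j^T\gamma}\Big\}dN_i(t). \tag{5}$$

The Breslow estimate [4] has increments $d\hat\Lambda_0=\sum_idN_i\big/\sum_jZ_je^{X_j^T\hat\gamma}$. With the convention $0/0=0$, define

$$s(t)=E\{Z(t)r\},\qquad m(t)=\frac{E\{Z(t)rX\}}{s(t)},\qquad \mathcal I=\int_0^\infty E\{Zr(X-m)(X-m)^T\}\,d\Lambda_0 .$$

### 3.2 Estimating $\mu$

Let $\hat H(t)=e^{X^T\hat\gamma}\hat\Lambda_0(t)$ and

$$\hat\mu(X)=\int_0^\tau e^{-\hat H(t)}\,dt. \tag{6}$$

In [10] the upper limit is $\tau=t_k\wedge\hat\xi$, where $t_k$ is the last observed death time and $\hat\xi$ estimates $\xi$, for instance $\hat\xi=t_k$.

### 3.3 *Step 2.* Estimate $\theta=(\alpha,\nu,\beta)$ given $\hat\mu$

Put $\phi_0=0$, $\phi_1=(1,0,X^T)^T$ and $\phi_2=(0,1,X^T)^T$. The estimate $\hat\theta$ maximizes the pseudo log-likelihood

$$\ell(\theta)=N\,\mathbb P_N\Big\{\theta^T\phi_G-\log\big(1+e^{\theta^T\phi_1}+\hat\mu\,e^{\theta^T\phi_2}\big)\Big\}. \tag{7}$$

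Let $\bar\phi=\sum_gp_g\phi_g$. When $\mu$ is known, a subject's score is $u=\phi_G-\bar\phi$, and minus its expected derivative in $\theta$ is $V=E(uu^T)$. Minus the derivative of $u$ in $\mu$ is $c=e^{\nu_0-\alpha_0}p_1(\phi_2-\bar\phi)$. For $t<\xi$ put

$$b(t)=c\int_t^\xi S(z)\,dz,\qquad h(t)=\frac{E\{b(t)r\}}{s(t)},\qquad B=\int_0^\xi E\{br(X-m)^T\}\,d\Lambda_0,$$

and define

$$\psi=u+\int_0^\xi h\,dM+B\mathcal I^{-1}\int_0^\infty(X-m)\,dM,\qquad \Sigma=\sum_g\rho_g\operatorname{Var}(\psi\mid G=g). \tag{8}$$

Section 7.2 identifies (8) with the variance in [10].

No regularity conditions are listed in [10]. We use the following, where $q(t)=E\{p_1rS(t)\}$.

**(C1)** The fractions $\rho_g$ are fixed and positive, $E|X|^4<\infty$, and $V$ and $\mathcal I$ are nonsingular.

**(C2)** For some constant $K$, $q(t)\le Ks(t)$ for $\Lambda_0$-almost all $t<\xi$.

**(C3)** Either (a) $\tau=\xi+o_p(N^{-1/2})$, or (b) $T\le\xi$ almost surely and $\tau=t_k$.

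Condition (C2) says that deaths can be observed throughout the window. Indeed, $s\lambda_0$ is the sub-density of observed death times, while $q\lambda_0/\rho_1$ is the density of $T$ in incident cases. Fractions that merely converge are covered by the Remark in Section 7.1.

*Theorem:* Assume (C1)–(C3). With probability tending to one, $\hat\gamma$ and $\hat\theta$ exist and are the unique roots of their score equations, and

$$\hat\theta-\theta_0=V^{-1}\mathbb P_N\psi+o_p(N^{-1/2}).$$

In particular, $\hat\theta$ is consistent and $N^{1/2}(\hat\theta-\theta_0)\xrightarrow{\mathcal D}N(0,V^{-1}\Sigma V^{-1})$.

## 4 Examples

*Censoring measured from diagnosis.* If $P(C\ge\xi|X)\ge\epsilon>0$ for incident cases, then $s\ge\epsilon q$ and (C2) holds.

*Censoring measured from enrollment.* Suppose that $C=A+C'$, where within each case group $C'$ is independent of $(A,T)$ given $X$, and $P(C'\ge\epsilon|X)\ge\epsilon>0$. The incident cases give $s(t)\ge\epsilon q(t)$ for $t\le\epsilon$. For $\epsilon<t<\xi$, a prevalent case is at risk with conditional probability

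$$\frac{S(t)}{\mu(X)}\int_0^tP(C'\ge t-a\mid X)\,da\ \ge\ \frac{\epsilon^2S(t)}{\mu(X)},$$

so $s(t)\ge\epsilon^2e^{\nu_0-\alpha_0}q(t)$. Thus (C2) holds however short the follow-up is. This includes the simulation design of [10], with normal covariates, at each level of censoring.

*The endpoint.* Suppose that (C2) holds, $\Lambda_0(\xi)<\infty$, and $\lambda_0$ is bounded away from zero near $\xi$. The expected number of deaths observed in $(\xi-N^{-3/4},\xi)$ then tends to infinity. By independence, $t_k\wedge\xi$ satisfies (C3a). So does $t_k$ if follow-up stops at $\xi$. If deaths after $\xi$ can be observed, $t_k$ does not estimate $\xi$ and has to be truncated.

## 5 Discussion

Both estimation steps maximize a concave function of the same form, so their derivatives are needed only at the true parameters. The link between the steps is convex, so its linearization error is controlled by an expectation. No supremum over time has to be estimated.

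The work needed for unbounded covariates and vanishing risk sets is mainly in Lemma 4. If $X$ is bounded and $\Lambda_0(\xi)<\infty$, that lemma follows at once from Chebyshev's inequality, with rate $N^{-1}$.

The variance in [10] is built from the influence functions of the partial likelihood and Breslow estimators, and the theorem concerns that first step. Mandal et al also propose an EM algorithm for Step 1, whose limit law is derived neither there nor here. Our treatment of Step 2 uses the first step only through (14) and (15) below. It therefore applies to any non-negative estimate of $\mu$ for which analogous expansions hold.

## References

[1] P. K. Andersen, Ø. Borgan, R. D. Gill, and N. Keiding. *Statistical Models Based on Counting Processes*. Springer, 1993.

[2] P. K. Andersen and R. D. Gill. Cox's regression model for counting processes: a large sample study. *Annals of Statistics*, 10:1100–1120, 1982.

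[3] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303, 1965.

[4] N. Breslow. Discussion of the paper by D. R. Cox. *Journal of the Royal Statistical Society, Series B*, 34:216–217, 1972.

[5] D. R. Cox. Regression models and life-tables. *Journal of the Royal Statistical Society, Series B*, 34:187–202, 1972.

[6] R. D. Gill. Large sample behaviour of the product-limit estimator on the whole line. *Annals of Statistics*, 11:49–58, 1983.

[7] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

[8] J. Huang, T. Sun, Z. Ying, Y. Yu, and C.-H. Zhang. Oracle inequalities for the lasso in the Cox model. *Annals of Statistics*, 41:1142–1165, 2013.

[9] H. P. Lopuhaä and G. F. Nane. An asymptotic linear representation for the Breslow estimator. arXiv:1505.02570.

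[10] S. Mandal, J. Qin, and R. M. Pfeiffer. Incorporating survival data into case-control studies with incident and prevalent cases. arXiv:2010.07204, 2020.

[11] M. Maziarz, Y. Liu, J. Qin, and R. M. Pfeiffer. Inference for case-control studies with incident and prevalent cases. *Biometrics*, 75:842–852, 2019.

[12] W. K. Newey and D. McFadden. Large sample estimation and hypothesis testing. *Handbook of Econometrics*, 4:2111–2245, 1994.

[13] R. L. Prentice and R. Pyke. Logistic disease incidence models and case-control studies. *Biometrika*, 66:403–411, 1979.

[14] J. Qin. Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika*, 85:619–630, 1998.

[15] J. Qin, J. Ning, H. Liu, and Y. Shen. Maximum likelihood estimations and EM algorithms with length-biased data. *Journal of the American Statistical Association*, 106:1434–1449, 2011.

[16] N. Reid and H. Crepeau. Influence functions for proportional hazards regression. *Biometrika*, 72:1–9, 1985.

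[17] A. A. Tsiatis. A large sample study of Cox's regression model. *Annals of Statistics*, 9:93–108, 1981.

# Supplementary material

## 6 Four lemmas

We write $\lesssim$ for inequality up to a constant that does not depend on $N$, $t$ or the subject. Let $\bar N$ and $\bar M$ be the averages of the $N_i$ and the $M_i$, and put

$$\hat s=\mathbb P_N(Zr),\qquad \hat q=\mathbb P_N(p_1rS),\qquad \tilde H(t)=r\int_0^t\frac{d\bar N}{\hat s},\qquad w=p_1(1+|X|).$$

Thus $\tilde H$ is $\hat H$ computed with $\gamma_0$ in place of $\hat\gamma$. Note that $|c|\lesssim w$ and $|b|\lesssim wS$.

### 6.1 Concave likelihoods and predictable integrands

*Lemma 1:* Let $\ell(\theta)$ be a linear function minus a finite sum of terms $\log\sum_ja_je^{\theta^Tz_j}$. Each term has its own random vectors $z_j$ and weights $a_j\ge0$, not all zero. Suppose that the largest of all the $|z_j|$ is $o_p(N^{1/2})$, and that

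$$U=N^{-1}\nabla\ell(\theta_0)=O_p(N^{-1/2}),\qquad -N^{-1}\nabla^2\ell(\theta_0)\to_pV,$$

with $V$ positive definite. Then, with probability tending to one, $\ell$ has a unique stationary point $\hat\theta$, which is its maximizer, and $\hat\theta-\theta_0=V^{-1}U+o_p(N^{-1/2})$.

*Proof:* Choose $\eta=\eta_N$ with $N^{1/2}\eta\to\infty$ and $\eta\max|z_j|\to_p0$. The second derivative of one term in direction $x$ is the variance

$$\min_y\sum_j\pi_j(x^Tz_j-y)^2,\qquad \pi_j\propto a_je^{\theta^Tz_j},\quad\sum_j\pi_j=1.$$

On the ball $|\theta-\theta_0|\le\eta$, each $\pi_j$ is within a factor $\exp(2\eta\max|z_j|)$ of its value at $\theta_0$. Hence so is each variance, and $-N^{-1}\nabla^2\ell=V+o_p(1)$ throughout the ball.

By Taylor's formula, $\ell<\ell(\theta_0)$ on the boundary with probability tending to one. There is then a strict interior maximum, which by concavity is the only stationary point. At that point $U=\{V+o_p(1)\}(\hat\theta-\theta_0)$. ∎

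*Lemma 2:* Let $\hat f$ be predictable, with a non-random limit in probability $f(t)$ for $\Lambda_0$-almost every $t$ with $s(t)>0$. Let $j\in\{1,2\}$. Suppose that $|\hat f|^j\hat s\le\mathbb P_NF$, where $F(t)\ge0$ is a fixed function of one subject's data and $\int EF\,d\Lambda_0<\infty$. Then $\int|f|^js\,d\Lambda_0<\infty$, and

$$\int\hat f\,d\bar N\to_p\int fs\,d\Lambda_0\quad(j=1),\qquad\int(\hat f-f)\,d\bar M=o_p(N^{-1/2})\quad(j=2).$$

*Proof:* Passing to the limit gives $|f|^js\le EF$, and so

$$|\hat f-f|^j\hat s\le2\,\mathbb P_NF+2(\hat s/s)EF.$$

For almost every fixed $t$, the left side tends to zero in probability. The right side is a sample mean of integrable variables, hence uniformly integrable, and has expectation at most $4EF$. Dominated convergence in $t$ gives $E\int|\hat f-f|^j\hat s\,d\Lambda_0\to0$. Now apply (3) and, for $j=1$, the law of large numbers to $\int f\,d\bar N$. ∎

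### 6.2 The linearization error is bounded by a bias

For $x,y\ge0$ let

$$D(x,y)=e^{-x}-e^{-y}+e^{-y}(x-y)=\int_{e^{-y}}^{e^{-x}}\frac{z-e^{-y}}{z}\,dz.$$

This function is convex in $x$, and its two forms show that

$$D(x,y)\ge\tfrac12(e^{-x}-e^{-y})^2,\qquad e^{-x}\le D(x,y)+(1+y)e^{-y}. \tag{9}$$

For each subject put $\omega(t)=\min[1,\,r/\{N\hat s(t)\}]$, with $\omega=1$ when nobody is at risk.

*Lemma 3:* For every subject, every $t<\xi$ and every constant $a\in[0.9,1.1]$,

$$E_XD\{a\tilde H(t),H(t)\}\lesssim(a-1)^2+E_X\int_0^\xi S^{4/5}\omega\,dH.$$

*Proof:* Write $y=aH$ and $\tilde y=a\tilde H$, and let $\operatorname{bias}(t)=E_Xe^{-\tilde y(t)}-e^{-y(t)}$. By (3), $E_X\tilde y\le y$. Therefore

$$E_XD(\tilde y,y)\le\operatorname{bias},\qquad E_XD(\tilde y,H)\le\operatorname{bias}+D(aH,H). \tag{10}$$

Taylor's formula gives $D(aH,H)\le\frac12(a-1)^2H^2e^{-0.9H}\le(a-1)^2$, so it remains to bound the bias.

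Put $Q=N\hat s$. Deaths occur at rate $Q\,d\Lambda_0$, and each multiplies $e^{-\tilde y}$ by $e^{-ar/Q}$. Since $1-e^{-z}\ge z-z^2/2$ for $z\ge0$, we have $Q(1-e^{-ar/Q})\ge ar(1-\omega)$. Hence (3) gives

$$d\operatorname{bias}\le\big\{E_X(\omega e^{-\tilde y})-\operatorname{bias}\big\}\,dy.$$

By (9), (10) and $0\le\omega\le1$,

$$E_X(\omega e^{-\tilde y})\le E_XD(\tilde y,y)+(1+y)e^{-y}E_X\omega\le\operatorname{bias}+(1+y)e^{-y}E_X\omega.$$

The bias cancels on the right, leaving

$$d\operatorname{bias}\le(1+y)e^{-y}E_X\omega\,dy\lesssim S^{4/5}E_X\omega\,dH.$$

Integrate from $0$, where the bias vanishes. ∎

### 6.3 Small risk sets are negligible

Let $\zeta=|\hat s-s|+|\hat q-q|$, and define the predictable indicator $J(t)=I\{t<\xi,\ \zeta(t)\le s(t)/2\}$. Where $J=1$ we have $\hat s\ge s/2$ and, by (C2), $\hat q\lesssim\hat s$. By the law of large numbers, $J(t)\to_p1$ for $\Lambda_0$-almost every $t<\xi$.

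We use the inequality of von Bahr and Esseen [3]: if the $U_i$ are independent with mean zero and $1\le p\le2$, then $E|\sum U_i|^p\le2\sum E|U_i|^p$.

*Lemma 4:* $\displaystyle E\,\mathbb P_N\int_0^\xi wS^{4/5}(\omega+1-J)\,dH=O(N^{-9/16})$.

*Proof:* Let $\chi=\omega+1-J\le2$. Apply Hölder's inequality, with exponents $4$ and $4/3$, to

$$wS^{4/5}\chi=\{p_1(1+|X|)^4S^{1/5}\}^{1/4}\cdot(p_1S)^{3/4}\chi.$$

Since $\int S^{1/5}dH\le5$ and $\chi^{4/3}\lesssim\chi$, it suffices to show that $\int_0^\xi E\,\mathbb P_N(p_1rS\chi)\,d\Lambda_0=O(N^{-3/4})$.

Where $J=1$, we have $\chi\lesssim\{r/(Ns)\}^{3/4}$. Where $J=0$, we have $\mathbb P_N(p_1rS\chi)\le2\hat q\le2(Ks+\zeta)\lesssim\zeta^{7/4}s^{-3/4}$. The von Bahr–Esseen inequality and (4) give $E\zeta^{7/4}\lesssim N^{-3/4}E(p_1Sr^{7/4})$. Adding the two cases and using (C2),

$$\int_0^\xi E\,\mathbb P_N(p_1rS\chi)\,d\Lambda_0\lesssim N^{-3/4}\,E\int_0^\xi p_1(r/q)^{3/4}e^{-H}\,dH.$$

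It remains to see that the last expectation is finite. Draw $X$ from $f_1$, let $\mathcal E$ be an independent standard exponential variable, and put $W=\log(\mathcal E/r)$. Its density is $f_W(z)=E\{re^z\exp(-re^z)\mid G=1\}$, so that

$$\frac rq=\frac{H}{\rho_1f_W\{\log(H/r)\}}.$$

Replacing the integration variable $H$ by $\mathcal E$ bounds the expectation by a constant times

$$E\Big[\Big\{\frac{\mathcal E}{f_W(W)}\Big\}^{3/4}\Big]\le\Big[E\frac{(1+|W|)^{-4/3}}{f_W(W)}\Big]^{3/4}\Big[E\{\mathcal E^3(1+|W|)^4\}\Big]^{1/4}.$$

The first bracket on the right equals $\int(1+|z|)^{-4/3}dz=6$. The second is finite because $E|X|^4<\infty$. ∎

## 7 Asymptotic properties of the two-step estimator

### 7.1 Asymptotic distribution of $\hat\theta$

*Proof of the Theorem:*

**(i) The partial likelihood.** Let $\hat m(t)$ and $\hat v(t)$ be the mean and covariance matrix of the $X_j$ under weights proportional to $Z_j(t)r_j$, and zero when nobody is at risk. At $\gamma_0$, the gradient and negative Hessian of (5), divided by $N$, are

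$$\mathbb P_N\int(X-\hat m)\,dM\qquad\text{and}\qquad\int\hat v\,d\bar N.$$

The first expression uses $\sum_i(X_i-\hat m)Z_ir_i=0$.

Both $\hat m$ and $\hat v$ converge pointwise by the law of large numbers. Moreover, $(|\hat m|^2+\operatorname{tr}\hat v)\hat s=\mathbb P_N(Zr|X|^2)$, and $\int E(Zr|X|^2)\,d\Lambda_0\le E|X|^2$ by (3). Lemma 2 therefore replaces $\hat m$ by $m$ in the gradient and shows that $\int\hat v\,d\bar N\to_p\mathcal I$. Since $\max_i|X_i|=o_p(N^{1/4})$ by (C1), Lemma 1 gives

$$\hat\gamma-\gamma_0=\mathcal I^{-1}\mathbb P_N\int_0^\infty(X-m)\,dM+o_p(N^{-1/2})=O_p(N^{-1/2}). \tag{11}$$

Consequently there are constants $\varepsilon=\varepsilon_N=o(N^{-1/4})$ such that $\max_i|X_i^T(\hat\gamma-\gamma_0)|\le\varepsilon/3$ with probability tending to one. At a death time, $d\hat H/d\tilde H$ equals $\exp\{X^T(\hat\gamma-\gamma_0)\}$ divided by its weighted mean over the risk set. On this event, for large $N$ and all subjects and times,

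$$(1-\varepsilon)\,d\tilde H\le d\hat H\le(1+\varepsilon)\,d\tilde H,\qquad d\hat H=\{1+(X-\hat m)^T(\hat\gamma-\gamma_0)+O(\varepsilon^2)\}\,d\tilde H. \tag{12}$$

**(ii) The nonlinear part of $\hat\mu$.** By the definition of $D$,

$$\hat\mu-\mu=-\int_0^\xi S(\hat H-H)\,dt+\int_0^\xi D(\hat H,H)\,dt+\int_\xi^\tau e^{-\hat H}\,dt. \tag{13}$$

By (12) and convexity,

$$0\le D(\hat H,H)\le D\{(1-\varepsilon)\tilde H,H\}+D\{(1+\varepsilon)\tilde H,H\}.$$

The right side does not involve $\hat\gamma$. Lemmas 3 and 4 and Markov's inequality give

$$R:=\mathbb P_N\,w\int_0^\xi D(\hat H,H)\,dt=O_p(\varepsilon^2+N^{-9/16})=o_p(N^{-1/2}).$$

We claim that also $R':=\mathbb P_N\,w\,|\int_\xi^\tau e^{-\hat H}dt|=o_p(N^{-1/2})$. Under (C3a) this is immediate. Under (C3b), choose $t^*<\xi$ with $E\{p_1S(t^*)\}=N^{-3/4}$. The expected number of deaths observed after $t^*$ is

$$N\int_{t^*}^\xi s\,d\Lambda_0\ge\frac NK\int_{t^*}^\xi q\,d\Lambda_0=\frac{N^{1/4}}K.$$

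By independence, $P(t_k<t^*)\le\exp(-N^{1/4}/K)$. When $t_k\ge t^*$, (9) and $1+y\le4e^{y/4}$ give

$$R'\le R+4\xi\,\mathbb P_N\{wS(t^*)^{3/4}\}.$$

The last term has mean $O(N^{-9/16})$ by Hölder's inequality. This proves the claim.

The first inequality in (9) and the Cauchy–Schwarz inequality now give

$$\mathbb P_N\{w(\hat\mu-\mu)^2\}\le4\xi R+2|\tau-\xi|R'=o_p(N^{-1/2}). \tag{14}$$

**(iii) The linear part of $\hat\mu$.** By (13), part (ii) and Fubini's theorem,

$$-\mathbb P_N\{c(\hat\mu-\mu)\}=\mathbb P_N\int_0^\xi b\,d(\hat H-H)+o_p(N^{-1/2}).$$

By (12), the times with $J=0$ contribute at most a constant times $\mathbb P_N\int_0^\xi wS(1-J)\,d(\tilde H+H)$. This has mean $O(N^{-9/16})$ by (3) and Lemma 4.

Where $J=1$, insert the expansion in (12) and use $d(\tilde H-H)=r\,d\bar M/\hat s$. The $O(\varepsilon^2)$ term contributes $o_p(N^{-1/2})$, because $E\,\mathbb P_N\int wS\,d\tilde H\le Ew$. What remains is

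$$\int_0^\xi\hat h\,d\bar M+\Big(\int_0^\xi\hat\Gamma\,d\bar N\Big)(\hat\gamma-\gamma_0),\qquad\hat h=\frac{J\,\mathbb P_N(br)}{\hat s},\quad\hat\Gamma=\frac{J\,\mathbb P_N\{br(X-\hat m)^T\}}{\hat s}.$$

These integrands are predictable and converge pointwise in probability to $h$ and $E\{br(X-m)^T\}/s$. Put $F=p_1(1+|X|)^2rS$, so that $\int EF\,d\Lambda_0\le E(1+|X|)^2$. The Cauchy–Schwarz inequality gives

$$|\hat h|^2\hat s\lesssim J(\hat q/\hat s)\,\mathbb P_NF\lesssim\mathbb P_NF,$$

$$|\hat\Gamma|\hat s\lesssim\mathbb P_NF+(|\hat h|^2+|\hat m|^2)\hat s\lesssim\mathbb P_N(F+Zr|X|^2).$$

Lemma 2 thus applies to $\hat h$ with $j=2$ and to $\hat\Gamma$ with $j=1$. It shows that $\int_0^\xi|h|^2s\,d\Lambda_0$ and $B$ are finite and, together with (11), that

$$-\mathbb P_N\{c(\hat\mu-\mu)\}=\int_0^\xi h\,d\bar M+B(\hat\gamma-\gamma_0)+o_p(N^{-1/2})=\mathbb P_N(\psi-u)+o_p(N^{-1/2}). \tag{15}$$

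**(iv) The pseudo-likelihood.** Define $\hat p_g$ by (2) with $\hat\mu$ in place of $\mu$. Subtraction gives the exact identity

$$\hat p_g-p_g=e^{\nu_0-\alpha_0}\,\hat p_1\{I(g=2)-p_g\}(\hat\mu-\mu).$$

Taking $g=1$ shows that $|\hat p_1-p_1|\lesssim p_1|\hat\mu-\mu|$. It also shows that $\hat p_1\lesssim p_1$, because $\hat\mu-\mu\ge-\xi$. Therefore, by (14) and (15),

$$\begin{aligned}N^{-1}\nabla\ell(\theta_0)&=\mathbb P_N\Big(\phi_G-\sum_g\hat p_g\phi_g\Big)\\&=\mathbb P_N\big[u-c(\hat\mu-\mu)+O\{w(\hat\mu-\mu)^2\}\big]=\mathbb P_N\psi+o_p(N^{-1/2}).\end{aligned}$$

By (3), $E\psi=0$ and $E|\psi|^2<\infty$. The central limit theorem in each of the three groups gives $N^{1/2}\mathbb P_N\psi\xrightarrow{\mathcal D}N(0,\Sigma)$.

The matrix $-N^{-1}\nabla^2\ell(\theta_0)$ is the sample average of the covariance matrices of $\phi_g$ under the probabilities $\hat p_g$. Replacing $\hat p_g$ by $p_g$ changes it by at most a constant times $\mathbb P_N\{w(1+|X|)|\hat\mu-\mu|\}$. This is $o_p(1)$ by (14) and the Cauchy–Schwarz inequality. The matrix therefore converges in probability to $V$, and Lemma 1 applied to (7) completes the proof. ∎

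*Remark:* Suppose that the fractions $n_g/N$ only converge to positive limits, and keep the actual ratios $n_g/n_0$ in $\theta_0$. The $p_g$, and the expectations of non-negative functions of a subject, are then uniformly within a factor $1+o(1)$ of their limiting versions. All constants above are thus uniform in $N$, and all integrands have the same pointwise limits. The score $u$ differs from its limit by $o(1)(1+|X|)$, which changes its centered sample mean by $o_p(N^{-1/2})$. The limit law is therefore unchanged, with $V$ and $\Sigma$ evaluated at the limiting fractions.

### 7.2 Explicit expressions for $\Sigma$

Mandal et al [10] define $\Sigma$ as the variance of the score plus its derivative in $\mu$ applied to the influence function of $\hat\mu$. In martingale form, the influence functions involved are

$$\Delta\gamma=\mathcal I^{-1}\int_0^\infty(X-m)\,dM,\qquad\Delta\Lambda_0(t)=\int_0^t\frac{dM}{s}-\Big(\int_0^tm\,d\Lambda_0\Big)^T\Delta\gamma,$$

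$$\Delta\mu(x)=-\int_0^\xi S(t|x)e^{x^T\gamma_0}\{\Delta\Lambda_0(t)+\Lambda_0(t)\,x^T\Delta\gamma\}\,dt.$$

The correction to the score is the average of $-c(x)\Delta\mu(x)$ over the covariate distribution. Interchanging integrals turns it into $\int_0^\xi h\,dM+B\,\Delta\gamma=\psi-u$, in agreement with (8). Variances are taken within groups because the sample sizes are fixed, as in [11].

The two martingale integrals in (8) have mean zero given $(G,X)$. They are also uncorrelated in the mixture, since $E\{Zr(X-m)\}=0$. Hence

$$\Sigma=\sum_g\rho_g\operatorname{Var}(u\mid G=g)+\int_0^\xi hh^Ts\,d\Lambda_0+B\mathcal I^{-1}B^T.$$

Finally, $\rho_gE(\psi\mid G=g)=E\{I(G=g)u\}$ is column $g$ of $V$ for $g=1,2$, and minus the sum of these columns for $g=0$. Using the pooled variance of $\psi$ in place of $\Sigma$ therefore changes only the $(\alpha,\nu)$ block of $V^{-1}\Sigma V^{-1}$. The variance of $\hat\beta$ is the same under either convention, as Prentice and Pyke [13] found for ordinary case-control studies.
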